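# A TWO-STEP ALGORITHM WITH GEOMETRIC RESIDUAL DECAY AND FINITE LENGTH FOR FINITE-DIMENSIONAL REGULARIZED MIXED VARIATIONAL INEQUALITIES WITH A MINTY POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized generalized mixed variational inequality problem of Kazmi, Khan and Shahza on a uniformly prox-regular subset of a Hilbert space of finite dimension $d$. We assume that the data are continuous, that the auxiliary problems are solvable for an admissible step size, and that a partially relaxed Minty point exists. Under the monotonicity hypotheses of those authors, every solution is such a point. We give a two-step algorithm whose residual after $k$ auxiliary problems is $O(e^{-k/(16d)})$ and whose iterates form a path of finite length. The iterates and the selections from the set-valued mappings converge to a solution. The algorithm uses exact geometric operations, such as barycentres and projections, whose cost is not counted. The original algorithm can have non-summable residuals, infinite length and divergent selections under its own hypotheses. Under our assumptions, the exponent $k/d$ is optimal up to a constant factor among deterministic methods.

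## 1. Introduction

Since the work of Stampacchia [21], variational inequalities have served as a common model for equilibrium and constrained optimization. Most algorithms for them require a convex feasible set. Uniformly prox-regular sets form a larger class, which contains compact smooth manifolds and retains a well-behaved projection near the set. Iterative schemes on such sets were studied by Bounkhel *et al.* [4] and Noor [19].

Kazmi, Khan and Shahza [12] introduced the regularized generalized mixed variational inequality problem (RGMVIP) and a two-step auxiliary principle algorithm for it. Their main result, [12, Theorem 3.2], asserts convergence in finite dimension under continuity and partially relaxed monotonicity conditions. It states no rate. Their estimates give square-summable residuals, hence a best residual of order $k^{-1/2}$ after $k$ steps. Ansari and Balooee [2, 3] later corrected and extended several predictor-corrector schemes of this type.

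On convex sets, stronger results exist in two directions. Ye and He [22] and Burachik and Díaz Millán [6] obtain convergence of the whole sequence from a Minty point, without a geometric rate. Cutting-plane methods find an $\varepsilon$-approximate solution with a number of steps logarithmic in $1/\varepsilon$. This was shown by Huang *et al.* [10] for fixed point problems, by Anagnostides *et al.* [1] for Lipschitz variational inequalities with a Minty point, and by Soleymani *et al.* [20] for Minty inclusions accessed through resolvents. Small residuals alone do not force the approximations to converge. Finite length, which does force convergence, is known for gradient and proximal trajectories of convex functions [7].

In this paper we obtain a geometric rate and finite length together, for RGMVIP on a possibly nonconvex set in dimension $d$. We replace the monotonicity hypotheses of [12] by one inequality at one point. We keep their continuity and step-size assumptions, and also the solvability of the auxiliary problem, which is implicit in their algorithm. The results are as follows.

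1. After $k$ auxiliary problems the residual is $O(e^{-k/(16d)})$, and $\sum_n\|u_{n+1}-u_n\|$ has an explicit finite bound (Theorem 3.1). No error bound, strong monotonicity or Lipschitz condition is assumed.
2. The iterates and all selections converge to a solution (Theorem 3.2).
3. The algorithm of [12] need not have a geometric rate or finite length. The convergence of the selections asserted in [12, Theorem 3.2] can also fail (Example 3.1).
4. Under our assumptions the order of the exponent is optimal for deterministic methods. In the convex case, with a known bound on the distance to the Minty point, the length bound is optimal up to a factor $O(\sqrt{\log d})$ among deterministic methods whose residual tends to zero uniformly (Theorem 3.3).

To our knowledge, the combination in item 1 is new even for Lipschitz monotone variational inequalities on convex sets (Corollary 3.1). We count auxiliary problems and make no claim about running time. For a nonconvex set and a distant starting point our length bound is exponential in $d$, and we do not know whether this is necessary.

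Several ingredients are borrowed. The predictor is a weighted form of the centre of gravity method of Levin [14] and Newman [18], with an estimate of Kalai and Vempala [11]. The use of strict cuts to keep a ball around the Minty point appears in [1]. Querying a best response to the centre of a localization set is a device from contextual recommendation [9]. The corrector uses nested convex body chasing, as developed by Bubeck *et al.* [5].

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space of finite dimension $d\ge1$, and $\mathbb B(a,t)$ is the closed ball with centre $a$ and radius $t$. The family $CB(H)$ of nonempty closed bounded sets carries the Hausdorff metric $M$. For a nonempty closed set $K$, we write $P_K(s)$ for the set of points of $K$ nearest to $s$.

**Definition 2.1.** Let $r\in(0,\infty]$. A nonempty closed set $K$ is *uniformly $r$-prox-regular* if, for all $s\in H$ and $p\in P_K(s)$,
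$$\langle s-p,v-p\rangle\le\frac{\|s-p\|}{2r}\|v-p\|^2,\quad\forall v\in K.$$
We put $1/\infty=0$, so that $r=\infty$ corresponds to convex sets.

Fix such a set $K$. Let $F:H^3\to\mathbb R$, $N:H^2\to H$, $b:H^2\to\mathbb R$ and $T,A,B:H\to CB(H)$. The RGMVIP asks for $u\in K$, $x\in T(u)$, $y\in A(u)$, $z\in B(u)$ with
$$F(x,v,u)+\langle N(y,z),v-u\rangle+b(v,u)-b(u,u)+\frac1{2r}\|v-u\|^2\ge0,\quad\forall v\in K.\tag{2.1}$$

We shall use two special cases, in which $V$ is a single-valued mapping.

**I.** If $r=\infty$, $F=b=0$, $A(u)=\{u\}$ and $N(y,z)=Vy$, then (2.1) is the classical variational inequality for $V$.

**II.** If $N=b=0$ and $F(x,v,u)=\langle Vu,v-u\rangle$, then (2.1) is the regularized nonconvex variational inequality for $V$.

An auxiliary problem leads from a point $u$ to a point $w$. Two forms occur in [12], differing in a base point $c$. Their algorithm uses the *explicit form* $c=u$, and their problem (3.1) has the *implicit form* $c=w$. Our results hold for either form, and we fix one from now on.

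**Definition 2.2.** Let $\gamma\ge0$. A point $u^*\in K$ is a *$\gamma$-partially relaxed Minty point* if, for all $u,w\in K$, $x\in T(u)$, $y\in A(u)$, $z\in B(u)$,
$$F(x,u^*,c)+\langle N(y,z),u^*-w\rangle+b(u^*,w)-b(w,w)+\frac1{2r}\|u^*-w\|^2\le\gamma\|w-u\|^2.\tag{2.2}$$

**Remark 2.1.** Let $(u^*,x^*,y^*,z^*)$ solve (2.1), and put $N^*=N(y^*,z^*)$. The hypotheses of [12] are the pseudomonotonicity of $F$, as applied in [12, (3.11)], the partially relaxed monotonicity of $N$, and the skew-symmetry of $b$. They give, respectively,
$$F(x,u^*,u)+\langle N^*,u^*-w\rangle+b(u^*,u^*)-b(w,u^*)+\tfrac1{2r}\|u^*-w\|^2\le\alpha\|w-u\|^2,$$
$$\langle N(y,z)-N^*,u^*-w\rangle\le\mu\|w-u\|^2,$$
$$b(u^*,w)-b(w,w)-b(u^*,u^*)+b(w,u^*)\le0.$$
The sum of these inequalities is (2.2) in the explicit form, with $\gamma=\alpha+\mu$.

We need four lemmas.

**Lemma 2.1.** *Let $\operatorname{dist}(s,K)\le r/2$ and $\bar s\in P_K(s)$. Then $\|p-\bar s\|\le4\|v-s\|$ for all $v\in H$ and $p\in P_K(v)$.*

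*Proof.* Definition 2.1 gives $\langle s-\bar s,p-\bar s\rangle\le\frac14\|p-\bar s\|^2$. Since $\|v-p\|\le\|v-\bar s\|$, we also have $\langle v-\bar s,p-\bar s\rangle\ge\frac12\|p-\bar s\|^2$. Hence $\langle v-s,p-\bar s\rangle\ge\frac14\|p-\bar s\|^2$. $\square$

**Lemma 2.2.** *Let $s\in H$ and $h>0$, and let $\nu$ have density $\exp(-d\|\xi-s\|/h)$. Let $G$ be closed and convex with nonempty interior, and let $v$ be the barycentre of $\nu$ restricted to $G$.*

(i) *If $E$ is a closed half-space and $v\notin\operatorname{int}E$, then $\nu(G\cap E)\le(1-1/e)\nu(G)$.*

(ii) *$\|v-s\|\le\operatorname{dist}(s,G)+h$.*

*Proof.* A log-concave probability density gives mass at least $1/e$ to every half-space containing its barycentre [15, Lemma 5.12]. This proves (i).

Part (ii) is a version of the estimate in [11]. Put $f(\xi)=d\|\xi-s\|/h$, let $\xi_0$ minimize $f$ on $G$, and let $\bar f$ be the $\nu$-mean of $f$ on $G$. For $0<t<1$ we have $\xi_0+t(G-\xi_0)\subset G$. Convexity of $f$ and Jensen's inequality give
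$$\nu(G)\ge t^d\int_Ge^{(1-t)(f(\xi)-f(\xi_0))}\,d\nu(\xi)\ge t^d\,\nu(G)\,e^{(1-t)(\bar f-f(\xi_0))}.$$
Take logarithms, divide by $1-t$ and let $t\uparrow1$. We obtain $\bar f\le f(\xi_0)+d$. Since $f(v)\le\bar f$, (ii) follows. $\square$

A *convex body* is a compact convex set with nonempty interior. A *chasing rule with constant $\chi$* is given a ball of radius $\delta$ and then, one at a time, convex bodies $C_0\supset C_1\supset\cdots$ inside that ball. It chooses $s_n\in C_n$ before seeing $C_{n+1}$ and guarantees $\sum_n\|s_{n+1}-s_n\|\le\chi\delta$.

**Lemma 2.3** ([5]). *The Steiner point is a chasing rule with $\chi=d$. For $d\ge2$ there is a chasing rule with $\chi=O(\sqrt{d\log d})$.*

*Proof.* The Steiner point of $C$ is $d\int\theta\,\sigma_C(\theta)\,d\theta$, and it belongs to $C$. Here $\sigma_C$ is the support function and $d\theta$ is the uniform probability on the unit sphere. For nested bodies,
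$$\|s_{n+1}-s_n\|\le d\int(\sigma_{C_n}-\sigma_{C_{n+1}})\,d\theta.$$
The right sides telescope, and $0\le\int\sigma_{C_n}\,d\theta\le\delta$.

For the second assertion, [5] gives an online algorithm for nested bodies whose movement is at most $O(\sqrt{d\log d})$ times the least possible movement from the same starting point. Starting at the centre of the ball, that least movement is at most $\delta$. $\square$

Nadler's rule [16] chooses each selection close to the preceding one. The next lemma gives a rule that needs only convergence of the sets.

**Lemma 2.4.** *There is a rule which receives $C_0,C_1,\ldots\in CB(H)$ one at a time and chooses $x_n\in C_n$ so that $\{x_n\}$ converges whenever $\{C_n\}$ converges in the metric $M$.*

*Proof.* Choose $x_0\in C_0$ and keep a list of indices $i_0<i_1<\cdots$, initially consisting of $i_0=0$. When $C_n$ arrives, look for the least position $k\ge1$ with $M(C_n,C_{i_k})>2^{-k}$. If it exists, delete $i_k$ and all later entries. Let $i$ be the last remaining entry, let $x_n$ be a point of $C_n$ nearest to $x_i$, and append $n$ to the list. Since $\|x_n-x_i\|\le M(C_n,C_i)$, the list always satisfies
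$$\|x_{i_{k+1}}-x_{i_k}\|\le2^{-k}\qquad(k\ge1).\tag{2.3}$$

Suppose that $\{C_n\}$ converges. We show by induction that each position eventually has a permanent entry. This holds for position $0$. Choose $n_0$ such that the positions below $k$ are permanent from time $n_0$ on, and $M(C_n,C_{n'})\le2^{-k}$ for $n,n'\ge n_0$. Position $k$ is occupied after every time $n>n_0$. Either its entry never changes again, or it is replaced by an index larger than $n_0$, and such an index is never deleted.

Once position $k\ge1$ is permanent, (2.3) places all later $x_n$ within $2^{1-k}$ of $x_{i_k}$. Thus $\{x_n\}$ is a Cauchy sequence. $\square$

## 3. Main results

Fix $\rho>0$. Given $u\in K$, $x\in T(u)$, $y\in A(u)$, $z\in B(u)$, the auxiliary problem asks for $w\in K$ with
$$\rho F(x,v,c)+\langle\rho N(y,z)+w-u,v-w\rangle+\rho b(v,w)-\rho b(w,w)+\frac{\rho}{2r}\|v-c\|^2\ge0,\quad\forall v\in K.\tag{3.1}$$
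We call $\|w-u\|$ the *residual*. If it vanishes, $(u,x,y,z)$ solves (2.1). Our hypotheses are:

**(H1)** There is a $\gamma$-partially relaxed Minty point $u^*$, and $2\rho\gamma<1$.

**(H2)** Problem (3.1) has a solution for all $u\in K$, $x\in T(u)$, $y\in A(u)$, $z\in B(u)$.

By Remark 2.1, the hypotheses of [12] imply (H1). In the explicit form, (H2) says that the first step of their algorithm, with step size $\rho$, can be taken from any initial data.

The following estimate is the computation of [12, Theorem 3.1], carried out under (H1).

**Lemma 3.1.** *Assume* (H1) *and put $\kappa=(1-2\rho\gamma)/(1+\rho/r)$. Every solution $w$ of* (3.1) *satisfies*
$$\|w-u^*\|^2\le\|u-u^*\|^2-\kappa\|w-u\|^2.\tag{3.2}$$

*Proof.* Take $v=u^*$ in (3.1) and use (2.2). Expanding $2\langle w-u,u^*-w\rangle$ gives
$$0\le\|u-u^*\|^2-\|w-u^*\|^2-(1-2\rho\gamma)\|w-u\|^2+\frac\rho r\left(\|c-u^*\|^2-\|w-u^*\|^2\right).$$
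For $c=u$ this is (3.2). For $c=w$ it is (3.2) with the constant $1-2\rho\gamma\ge\kappa$. $\square$

Our predictor searches for a small residual with a weight concentrated at an anchor $s_n$. The corrector then moves the anchor, keeping it close to $K$.

**Iterative Algorithm 3.1.** Choose $a\in K$, any number $\ell>0$, and a chasing rule with constant $\chi$. Put $\delta=\min\{\ell,r/2\}$, $a_0=a$ and $D_0=H$. Start the chasing rule in $\mathbb B(a_0,\delta)$, with this ball as the first body, and call its answer $s_0$. For $n=0,1,2,\ldots$ perform the following steps.

*Step 1 (predictor).* Put $h_n=\ell\,2^{-n/2}$, $m_n=d\,2^n$ and $G_0=H$. Let $\nu_n$ have density $\exp(-d\|\xi-s_n\|/h_n)$. For $j=0,\ldots,m_n-1$:

- Let $v_j$ be the barycentre of $\nu_n$ on $G_j$, and take $p_j\in P_K(v_j)$.
- Choose elements of $T(p_j)$, $A(p_j)$, $B(p_j)$ by the rule of Lemma 2.4, as if $p_j$ were the next term after $u_0,\ldots,u_{n-1}$.
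- Let $q_j$ solve (3.1) for $p_j$ and these elements. If $q_j=p_j$, stop with a solution of (2.1).
- Put $G_{j+1}=G_j\cap E_j$, where $E_j=\{\xi:\|\xi-q_j\|\le\|\xi-p_j\|\}$.

Take an index $j$ minimizing $\|q_j-p_j\|$. Set $u_n=p_j$ and $w_n=q_j$, and let $x_n,y_n,z_n$ be the elements chosen at $p_j$. Only these choices are recorded by the selection rules.

*Step 2 (corrector).* Put $D_{n+1}=D_n\cap G_{m_n}$. If $\operatorname{dist}(a_n,D_{n+1})<\delta$, put $a_{n+1}=a_n$. Otherwise let $a_{n+1}$ be a point of $K\cap D_{n+1}$ nearest to $a$, and restart the chasing rule in $\mathbb B(a_{n+1},\delta)$. In both cases give the rule the body $D_{n+1}\cap\mathbb B(a_{n+1},\delta)$, and call its answer $s_{n+1}$.

**Theorem 3.1.** *Assume* (H1) *and* (H2). *Put $R=\|a-u^*\|$ and $\tau=1+2R/\ell$. Then Iterative Algorithm* 3.1 *is well defined, and its completed iterations satisfy the following estimates.*

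(i) *We have*
$$\|w_n-u_n\|\le\frac{2\ell}{\kappa}\exp\left(5\tau^2-2^{n-2}\right).\tag{3.3}$$
*Consequently, when $k\ge d$ auxiliary problems have been solved, the latest iterate satisfies*
$$\|w_n-u_n\|\le\frac{2\ell}{\kappa}\exp\left(5\tau^2-\frac{k}{16d}\right).\tag{3.4}$$

(ii) *Put $Q=1$ if $R\le\delta$, and $Q=(1+2R/\delta)^d$ otherwise. Then*
$$\sum_n\|u_{n+1}-u_n\|\le12\,Q\chi\delta+48(Q-1)R+28\,\ell.\tag{3.5}$$

*Proof.* By (3.2), for every $\xi\in H$,
$$\begin{aligned}\|\xi-p_j\|^2-\|\xi-q_j\|^2&=\|u^*-p_j\|^2-\|u^*-q_j\|^2+2\langle\xi-u^*,q_j-p_j\rangle\\&\ge\|q_j-p_j\|\bigl(\kappa\|q_j-p_j\|-2\|\xi-u^*\|\bigr).\end{aligned}$$
Hence
$$\mathbb B\left(u^*,\tfrac\kappa2\|q_j-p_j\|\right)\subset E_j.\tag{3.6}$$
As long as the algorithm has not stopped, $u^*$ is therefore an interior point of every $G_j$ and every $D_n$. It follows that the barycentres exist and that $K\cap D_{n+1}$ is nonempty and closed. The convex set $D_{n+1}$ meets the interior of $\mathbb B(a_{n+1},\delta)$, so the set given to the chasing rule is a convex body. These bodies are nested between restarts. Thus the algorithm is well defined.

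Since $u^*\in K\cap D_n$, every centre satisfies $\|a_n-a\|\le R$. Therefore
$$\|s_n-u^*\|\le\delta+2R\le\tau\ell.\tag{3.7}$$

*Proof of* (i). Fix $n$ and put $t=\frac\kappa2\|w_n-u_n\|$. The point $q_j$ lies in $K$, and $p_j$ is a point of $K$ nearest to $v_j$. So $\|v_j-p_j\|\le\|v_j-q_j\|$, which means that $v_j\notin\operatorname{int}E_j$. This does not require convexity of $K$. Lemma 2.2(i) and the inequality $1-1/e<e^{-0.45}$ give
$$\nu_n(G_{m_n})\le e^{-0.45m_n}\nu_n(H)=e^{-0.45m_n}\,\omega_d\,d!\,(h_n/d)^d\le e^{-0.45m_n}\,\omega_dh_n^d,\tag{3.8}$$
where $\omega_d$ is the volume of the unit ball.

By (3.6) and the choice of $u_n$, we have $\mathbb B(u^*,t)\subset G_{m_n}$. By symmetry $v_0=s_n$, and this point is not interior to $E_0$. Hence $t\le\|s_n-u^*\|$. By (3.7), every point of $\mathbb B(u^*,t)$ is within $2\tau\ell$ of $s_n$, so
$$\nu_n(G_{m_n})\ge\omega_dt^d\exp(-2d\tau\ell/h_n).\tag{3.9}$$
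Combining (3.8) and (3.9) and taking $d$-th roots, we obtain
$$t\le h_n\exp\left(2\tau\,2^{n/2}-0.45\cdot2^n\right)\le\ell\exp\left(5\tau^2-2^{n-2}\right),$$
because $2\tau\,2^{n/2}\le5\tau^2+2^n/5$. This is (3.3).

Iteration $n+1$ ends after $d(2^{n+2}-1)$ auxiliary problems. If $u_n$ is the latest iterate, then $k<d\,2^{n+2}$, and (3.4) follows.

*Proof of* (ii). Put $\lambda_n=\|s_{n+1}-s_n\|$. We first bound $\sum_n\lambda_n$.

If $R\le\delta$, then $D_{n+1}$ contains a neighbourhood of $u^*\in\mathbb B(a,\delta)$, so the centre never changes. Suppose that $R>\delta$. When a centre $a_n$ is abandoned, all later centres lie in $D_{n+1}$ and are therefore at distance at least $\delta$ from $a_n$. The distinct centres thus form a $\delta$-separated subset of $\mathbb B(a,R)$. Comparing volumes shows that there are at most $Q$ of them.

While a centre is in use, the anchor travels at most $\chi\delta$. At a change of centre it moves at most $2R+2\delta\le4R$. In both cases,
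$$\sum_n\lambda_n\le Q\chi\delta+4(Q-1)R.\tag{3.10}$$

Next we compare the predictor with the anchor. For every set $G_j$ used in iteration $n$, we have $s_{n+1}\in D_{n+1}\subset G_j$. Lemma 2.2(ii) gives
$$\|v_j-s_n\|\le\operatorname{dist}(s_n,G_j)+h_n\le\lambda_n+h_n.$$
Since $a_n\in K$, we have $\operatorname{dist}(s_n,K)\le\delta\le r/2$. Let $\bar s_n\in P_K(s_n)$. By Lemma 2.1,
$$\|u_n-\bar s_n\|\le4(\lambda_n+h_n),\qquad\|\bar s_{n+1}-\bar s_n\|\le4\lambda_n.$$
The triangle inequality now yields
$$\sum_n\|u_{n+1}-u_n\|\le12\sum_n\lambda_n+8\sum_nh_n.$$
Finally, $8\sum_nh_n\le8\ell/(1-2^{-1/2})<28\ell$. Together with (3.10), this proves (3.5). $\square$

**Theorem 3.2.** *Assume* (H1) *and* (H2). *Let $F$, $N$, $b$ be continuous and let $T$, $A$, $B$ be $M$-continuous. Then Iterative Algorithm* 3.1 *either stops at a solution of* (2.1), *or generates sequences with*
$$u_n\to\bar u,\quad w_n\to\bar u,\quad x_n\to\bar x,\quad y_n\to\bar y,\quad z_n\to\bar z,$$
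*where $(\bar u,\bar x,\bar y,\bar z)$ solves* (2.1). *In the latter case $\{u_n\}$ and $\{w_n\}$ have finite length, and the residual satisfies* (3.4).

*Proof.* Suppose that the algorithm does not stop. By (3.5), $\{u_n\}$ has finite length and converges to some $\bar u\in K$. By (3.3), $\sum_n\|w_n-u_n\|<\infty$. Hence $\{w_n\}$ has finite length and the same limit.

By $M$-continuity, $T(u_n)\to T(\bar u)$. The recorded points $x_n$ are choices of the rule of Lemma 2.4 for this sequence of sets, so they converge to a point $\bar x$. Since $\operatorname{dist}(x_n,T(\bar u))\le M(T(u_n),T(\bar u))\to0$, we have $\bar x\in T(\bar u)$. In the same way $y_n\to\bar y\in A(\bar u)$ and $z_n\to\bar z\in B(\bar u)$.

Fix $v\in K$ and write (3.1) for $(u_n,x_n,y_n,z_n)$ and $w_n$. Letting $n\to\infty$ and dividing by $\rho$ gives (2.1). $\square$

For Lipschitz problems on convex sets, the auxiliary problem can be replaced by the explicit step of Korpelevich [13]. No solvability assumption is then needed. This covers the class of problems studied in [1].

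**Corollary 3.1.** *Let $K$ be convex, $r=\infty$, and let $V:K\to H$ be $L$-Lipschitz with $L>0$. Suppose that some $u^*\in K$ satisfies $\langle Vv,v-u^*\rangle\ge0$ for all $v\in K$. In Step* 1 *compute $q=q_j$ from $p=p_j$ by*
$$\bar p=P_K\left(p-\tfrac1{2L}Vp\right),\qquad q=P_K\left(p-\tfrac1{2L}V\bar p\right).$$
*Then* (3.3)–(3.5) *hold with $\kappa=1/3$. The algorithm stops at, or converges to, a solution of the variational inequality for $V$.*

*Proof.* Test the projection inequality for $q$ at $u^*$, and the one for $\bar p$ at $q$. Using $\langle V\bar p,\bar p-u^*\rangle\ge0$, we get
$$\begin{aligned}\|q-u^*\|^2&\le\|p-u^*\|^2-\|p-\bar p\|^2-\|\bar p-q\|^2+\tfrac1L\langle Vp-V\bar p,q-\bar p\rangle\\&\le\|p-u^*\|^2-\tfrac34\|p-\bar p\|^2.\end{aligned}$$
Also $\|q-\bar p\|\le\frac12\|p-\bar p\|$, so $\frac12\|p-\bar p\|\le\|q-p\|\le\frac32\|p-\bar p\|$. Thus (3.2) holds with $\kappa=1/3$.

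The proof of Theorem 3.1 uses the auxiliary problem only through (3.2) and the inclusion $q_j\in K$, so it applies. Finally,
$$\left\|u_n-P_K\left(u_n-\tfrac1{2L}Vu_n\right)\right\|\le2\|w_n-u_n\|\to0,$$
so the limit is a solution. If the algorithm stops, then $\bar p=p$, and $p$ is a solution. $\square$

**Remark 3.1.** Hypothesis (H2) can also be verified on nonconvex sets. Consider special case II in the implicit form, with $r<\infty$, $\rho\le r/2$, and $V$ continuous with $\|V\|\le1$ on $K$. By Lemma 2.1, $\xi\mapsto u-\rho V(P_K(\xi))$ is a continuous self-map of $\mathbb B(u,\rho)$. It has a fixed point $\xi$ by Brouwer's theorem. For $w=P_K(\xi)$ we have $\|\xi-w\|\le\rho$, and Definition 2.1 gives (3.1). In this case (2.2) with $\gamma=0$ reads $\langle Vw,w-u^*\rangle\ge\frac1{2r}\|w-u^*\|^2$ for all $w\in K$.

The next example shows that the algorithm of [12] has to be changed to obtain these conclusions.

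**Example 3.1.** Let $H=K=\mathbb C$ and $r=\infty$. Put $t_0=1/2$, $t_{k+1}=t_k^3/48$ and $W_k=\{u:t_k/6\le|u|\le t_k\}$. Define
$$S0=0,\qquad Su=(1-t_k^2+it_k)u\quad(u\in W_k).$$
The multiplier has modulus at most $1-t_k^2/4$. If $u\in W_k$, and $v$ is $0$ or lies in a later annulus, then $2|v|\le t_k^2|u|/4$, and so
$$|Su-Sv|\le(1-t_k^2/4)|u|+|v|\le|u|-|v|\le|u-v|.$$
Thus $S$ is nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension to $\mathbb C$.

The mapping $V=I-S$ satisfies $\langle Vu-Vv,u-v\rangle\ge\frac12|Vu-Vv|^2$, and hence $\langle Vu-Vv,w-v\rangle\ge-\frac12|w-u|^2$. Take special case I with $T(u)=\{0\}$ and $B(u)=\mathbb B(u,2)$. All hypotheses of [12, Theorem 3.2] hold with $\alpha=\mu=1/2$ and both step sizes equal to $1/3$. Their algorithm becomes
$$w_n=Ju_n,\qquad u_{n+1}=Jw_n,\qquad J=\tfrac13(2I+S).$$
We start it at $u_0=1$.

We have $|u|/3\le|Ju|\le|u|$. If $|u|\ge t_k$, comparison with the point $t_ku/|u|$ gives $|Su|\le|u|-t_k^3/4$. Hence the orbit tends to $0$. It enters each $W_k$ at a modulus above $t_k/3$ and leaves it at a modulus below $t_k/6$. For $u\in W_k$,
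$$|Ju-u|\ge\frac{t_k|u|}{3}\ge\frac{|u|-|Ju|}{t_k}.$$
So the steps starting in $W_k$ have total length at least $1/6$, and the orbit has infinite length.

Since $J$ is nonexpansive, $|u_{n+1}-w_n|\le|w_n-u_n|$. Therefore $\sum_n|w_n-u_n|=\infty$, which excludes geometric decay. Since $V$ is $2$-Lipschitz,
$$|u_{n+1}-u_n|=\tfrac13|Vu_n+Vw_n|\ge\tfrac13\left(2-\tfrac23\right)|Vu_n|\ge|w_n-u_n|,$$
so $\{u_n\}$ has infinite length as well.

Finally, put $z_n=\exp\bigl(i\sum_{j<n}|u_{j+1}-u_j|\bigr)$. Then $z_n\in B(u_n)$ and
$$|z_{n+1}-z_n|\le|u_{n+1}-u_n|=M(B(u_{n+1}),B(u_n)).$$
These selections obey the rule of [12]. They circle forever with steps tending to zero, so they do not converge.

We finish with lower bounds. For $R>0$, let $\mathcal V_R$ be the class of continuous mappings $V:H\to H$ for which some $u^*\in\mathbb B(0,R)$ satisfies
$$\langle Vu,u-u^*\rangle\ge\|Vu\|^2,\quad\forall u\in H.\tag{3.11}$$
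In special case I with $K=H$ and $\rho=1$, hypotheses (H1) and (H2) hold with $\gamma=1/4$. Solving (3.1) amounts to evaluating $V$, and the residual is $\|Vu\|$.

A *deterministic method* evaluates $V$ at adaptively chosen points and names an approximation $\hat u_k$ after $k\ge0$ evaluations. The proof below adapts the resisting oracle of Nemirovski and Yudin [17] and the cube argument of Friedman and Linial [8].

**Theorem 3.3.** *Consider any deterministic method.*

(i) *For every $k$ there is $V\in\mathcal V_R$ with $\|V\hat u_k\|\ge\dfrac{R}{2\sqrt d}\,4^{-k/d}$.*

(ii) *If $\varepsilon_k:=\sup_{V\in\mathcal V_R}\|V\hat u_k\|\to0$, then there is $V\in\mathcal V_R$ with*
$$\sum_k\|\hat u_{k+1}-\hat u_k\|\ge\frac{(d-1)R}{2\sqrt d}.$$

*Proof.* We begin with an extension property. Suppose that values $g_j$ have been assigned to finitely many distinct points $p_j$, and that some $u^*\in\mathbb B(0,R)$ satisfies
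$$\langle g_j,p_j-u^*\rangle>\|g_j\|^2\quad\text{for all }j.\tag{3.12}$$
Choose continuous functions $\phi_j:H\to[0,1]$ with $\phi_j(p_j)=1$. Take their supports disjoint and so small that $\langle g_j,u-u^*\rangle\ge\|g_j\|^2$ on the support of $\phi_j$. Put
$$Vu=\sum_j\phi_j(u)g_j+\Bigl(1-\sum_j\phi_j(u)\Bigr)(u-u^*).$$
For fixed $u$, the values permitted by (3.11) form a convex set. Hence $V\in\mathcal V_R$ and $Vp_j=g_j$.

Let $e_1,\ldots,e_d$ be an orthonormal basis, and put $\lambda=R/\sqrt d$.

(i) Start with the box $[-\lambda,\lambda]^d$. Treat the $k$ queries and then $\hat u_k$ in order, using the coordinates cyclically. A repeated point keeps its earlier value. For a new point $p$, let $i$ be the current coordinate and let $l$ be the length of the $i$-th side of the box. If $\langle p,e_i\rangle$ is at least the midpoint of that side, assign the value $le_i/4$ and keep the lowest quarter of the side. Otherwise assign $-le_i/4$ and keep the highest quarter.

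The centre $u^*$ of the final box satisfies (3.12). Every side length used is at least $2\lambda4^{-k/d}$. Hence every assigned value has norm at least $\frac\lambda2 4^{-k/d}$, which proves (i).

(ii) We assign values to queries and approximations as they appear, and repeated points keep their values. We maintain a list of signs $\sigma_1,\ldots,\sigma_i$ with $i<d$, initially empty, and a closed interval $I$, initially $[-\lambda,\lambda]$. A new point $p$ is treated as follows.

(a) If $\sigma_j\langle p,e_j\rangle\le\lambda/2$ for some $j\le i$, assign $-\sigma_j\lambda e_j/4$.

(b) Otherwise shrink $I$ to a closed interval of positive length that omits $\langle p,e_d\rangle$. Assign $\eta e_d$ if $\langle p,e_d\rangle$ lies above $I$, and $-\eta e_d$ if it lies below, where $0<\eta<\operatorname{dist}(\langle p,e_d\rangle,I)$.

All assigned values are nonzero. At every finite time, (3.12) holds for $u^*=\lambda\sum_{j\le i}\sigma_je_j+te_d$ with any $t\in I$. By the extension property, the value assigned to $\hat u_k$ therefore has norm at most $\varepsilon_k$.

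Put $k_0=0$. For $i=1,\ldots,d-1$, once $\hat u_{k_{i-1}}$ has received its value, choose $\sigma_i$ with $\sigma_i\langle\hat u_{k_{i-1}},e_i\rangle\le0$. Continue until a time $k_i>k_{i-1}$ at which $\varepsilon_{k_i}$ is smaller than $\lambda/4$ and than the norms of all values assigned before $\sigma_i$ was chosen. The point $\hat u_{k_i}$ must then have received its value by rule (b), after the choice of $\sigma_i$. Hence $\sigma_i\langle\hat u_{k_i},e_i\rangle>\lambda/2$, and $\|\hat u_{k_i}-\hat u_{k_{i-1}}\|>\lambda/2$.

Apply the extension property at time $k_{d-1}$ and sum over $i$. This proves (ii). $\square$

**Remark 3.2.** On $\mathcal V_R$ with $d\ge2$, run Iterative Algorithm 3.1 with $a=0$, $\ell=R$ and the second rule of Lemma 2.3. Then $\tau\le3$ and $Q=1$. Theorem 3.1 gives residual $O(Re^{-k/(16d)})$ and length $O(R\sqrt{d\log d})$, with absolute constants. By Lemma 2.2(ii) and (3.7), all trial points have norm $O(R)$, so the initial move and a possible final move add only $O(R)$. Thus, on this class, the exponent is optimal up to a constant factor, and the length is optimal up to a factor $O(\sqrt{\log d})$ among the methods of Theorem 3.3(ii).
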